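\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{\Large\bf Single-Peaked Preferences and Complete Indifference:\\ A Short Proof of the Characterization of Target Rules with a Default}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite society chooses a point of a closed interval, and each member is either single-peaked or completely indifferent. De, Panda and Pramanik (2026) proved that, with at least three agents, the onto and pairwise strategy-proof rules are exactly the \textit{target rules with a default}. We give a short, self-contained proof of their theorem. It rests on one property of option sets and makes no use of efficiency or of the tops-only property.

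\medskip
\noindent\textsc{Keywords.} Single-Peaked Preferences; Pairwise Strategy-Proofness; Option Sets; Target Rules.

\noindent\textsc{JEL codes.} D71.
\end{abstract}

\section{Introduction}

We consider the choice of a public-good level from a closed interval by finitely many agents. An agent either reports a single-peaked preference, in which case we call her \emph{active}, or declares all levels equally good. A \textit{target rule with a default} projects a fixed target onto the interval spanned by the peaks of the active agents. If nobody is active, it returns a fixed default.

\citet{dpp} proved that, when there are at least three agents, these are precisely the rules that are onto and pairwise strategy-proof. The first axiom says that no level is excluded in advance. The second says that neither one agent nor two can change their reports so as to help one of them and hurt neither. Our contribution is a simpler proof of this theorem, with the same domain, axioms and conclusion.

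The proof relies on the \emph{option set} of a report, that is, the set of outcomes that remain possible once one agent has made that report. Suppose that exactly two agents are active. Pairwise strategy-proofness forces the outcome to be, for each of them, a best point of the option set left by the other. Applied to the peaks $0$ and $1$, this observation produces the target. Applied to one extreme peak and one arbitrary peak, it shows that at every profile the outcome lies between the target and each active agent's peak. One replacement argument then identifies the rule.

The only earlier proof that we know of is the original one, which derives the form of the rule in seven claims. It first establishes efficiency. It then obtains the tops-only property from Proposition~1 of \citet{weymark2011}, which is quoted without proof.\footnote{A rule is tops-only if its outcome is determined by who is active and where their peaks are.} It next studies profiles with peaks at both endpoints, and finally computes the outcome for each of three positions of the target, using efficiency and tops-onlyness each time. Our argument has three short claims and quotes no result. The efficiency and tops-only steps are not needed, because an option set already accounts for all reports of the other agents, and its endpoints can be computed for an arbitrary single-peaked preference. For the converse, one argument replaces twelve subcases.

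Our tools come from the literature on strategy-proofness. The option-set method is that of \citet{bp1990}; see \citet{bj1994} and \citet{weymark2008,weymark2011} for its use with single-peaked preferences and in proofs of tops-onlyness. In a society of two agents, the observation above is the usual starting point of that method. What we exploit is that, on the present domain, it survives in a society of any size. Reading a rule's parameters from profiles of extreme peaks is familiar from \citet{moulin1980}. Preferences that favor one whole side of the peak are a standard device, also used by \citet{dpp}. From that paper we take the idea of letting an indifferent agent misreport on behalf of an active one.

The argument also has points of contact with work on solidarity. On the single-peaked domain, target rules were characterized by efficiency and replacement domination in \citet{thomson1993}, and by efficiency and population monotonicity in \citet{ct1993}. Our first step is a form of population monotonicity, with indifference in the role of absence. \citet{gordon2007} derives a status quo alternative from solidarity axioms in a variable-population model, and the target plays a similar part here. For rules with two outcomes and at least three agents, \citet{bbm2012} show that group strategy-proofness, in the sense used below, leads to veto rules, the binary analogue of target rules. None of these results is used in our proof.

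Section~\ref{Model} fixes the notation and the axioms, and Section~\ref{MR} states the theorem. Section~\ref{WIC} records a variant that the same argument yields, and Section~\ref{Conclusion} closes the paper. The proofs are in the Appendix.

\section{Model}\label{Model}

We keep the model of \citet{dpp}. The set of alternatives is $A=[0,1]$ and the set of agents is $N=\{1,\ldots,n\}$. A preference $R_i$ is a complete and transitive relation on $A$, with strict part $P_i$. It is \emph{single-peaked}, with \emph{peak} $\tau(R_i)\in A$, if $a\,P_i\,b$ whenever $\tau(R_i)\le a<b$ or $b<a\le\tau(R_i)$. We write $\mathcal S$ for the set of single-peaked preferences, $R^0$ for complete indifference, and $\mathcal S_0=\mathcal S\cup\{R^0\}$. Exactly one member of $\mathcal S$ has peak $0$, and exactly one has peak $1$. We call them $L$ (lower is better) and $H$ (higher is better). For a preference $Q$ and a set $X\subseteq A$, an alternative $a$ is \emph{$Q$-best in $X$} if $a\in X$ and $a\,Q\,b$ for all $b\in X$.

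A profile $R\in\mathcal S_0^n$ is also written $(R_i,R_{-i})$ or $(R_S,R_{-S})$. Agent $i$ is \emph{active} at $R$ if $R_i\ne R^0$. The profile without active agents is $R^{0N}$. At any other profile $R$, the lowest and highest peaks of active agents are $\underline\tau(R)$ and $\overline\tau(R)$.

\begin{defn}
A \emph{rule} is a function $f:\mathcal S_0^n\to A$. It is \emph{onto} if its range is $A$.
\end{defn}

The three incentive axioms differ only in the size of the coalitions that they cover.

\begin{defn}
A coalition $S\subseteq N$ \emph{manipulates} $f$ at $R$ if there is $R'_S\in\mathcal S_0^{|S|}$ such that $f(R'_S,R_{-S})\,R_i\,f(R)$ for all $i\in S$, with strict preference for some $i\in S$. The rule is \emph{strategy-proof} if no single agent manipulates it at any profile, \emph{pairwise strategy-proof} if no coalition of at most two agents does, and \emph{group strategy-proof} if no coalition does.
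\end{defn}

As in the original paper, a member of a manipulating coalition may leave her own report unchanged.

\section{Main Result}\label{MR}

The rules to be characterized can be written with a single formula.

\begin{defn}
A rule $f$ is a \emph{target rule with a default} if there are $x,y\in A$ such that $f(R^{0N})=y$ and
\begin{equation}\label{target}
f(R)=\min\bigl\{\overline\tau(R),\,\max\{\underline\tau(R),x\}\bigr\}\qquad\text{for all }R\ne R^{0N}.
\end{equation}
\end{defn}

Formula \eqref{target} gives $\underline\tau(R)$ if $x<\underline\tau(R)$, gives $\overline\tau(R)$ if $x>\overline\tau(R)$, and gives $x$ otherwise.

\begin{theorem}[\citealp{dpp}]\label{thm}
For $n\ge3$, a rule $f:\mathcal S_0^n\to A$ is onto and pairwise strategy-proof if and only if $f$ is a target rule with a default.
\end{theorem}

Appendix~\ref{A1} contains the whole proof. Two comments on its structure follow.

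\begin{remark}
Target rules with a default are efficient, tops-only and anonymous. None of these properties is an intermediate step of the proof. They can all be read from \eqref{target} at the end.
\end{remark}

\begin{remark}
The hypothesis $n\ge3$ enters only in Claim~\ref{C2}, where it makes the target the same for all agents. It cannot be dropped, since a two-agent serial dictatorship satisfies both axioms \citep[Remark~3]{dpp}.
\end{remark}

\section{The Characterization under Weaker Incentive Constraints and on Smaller Domains}\label{WIC}

This section is not needed for Theorem~\ref{thm}. It records how little of the hypotheses the proof uses. Deviations by pairs matter only through the following property.

\begin{defn}
A rule $f$ is \emph{withdrawal monotonic} if $f(R^0,R_{-k})\,R_j\,f(R)$ for every profile $R$ and all distinct agents $j$ and $k$.
\end{defn}

In words, an agent who switches to complete indifference hurts nobody else. The proof also needs only a modest supply of single-peaked preferences.

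\begin{defn}
A set $\mathcal D\subseteq\mathcal S$ is \emph{rich} if every alternative is the peak of some member of $\mathcal D$ and, whenever $c$ lies strictly between $a$ and $b$ (in either order), some member of $\mathcal D$ with peak $c$ ranks $a$ strictly above $b$.
\end{defn}

The continuous single-peaked preferences form a rich set, as the utility functions $z\mapsto-\max\{\alpha(c-z),\beta(z-c)\}$ with $\alpha,\beta>0$ show. In the next statement, true and reported preferences are both restricted to $\mathcal D\cup\{R^0\}$.

\begin{prop}\label{prop}
Let $n\ge3$, let $\mathcal D\subseteq\mathcal S$ be rich, and let $f:(\mathcal D\cup\{R^0\})^n\to A$. The following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is onto and pairwise strategy-proof;
\item[(b)] $f$ is onto, strategy-proof and withdrawal monotonic;
\item[(c)] $f$ is the restriction of a target rule with a default.
\end{enumerate}
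\end{prop}

Only one paragraph of the proof of Theorem~\ref{thm} has to be changed; see Appendix~\ref{A2}.

\section{Conclusion}\label{Conclusion}

With at least three agents, an onto and pairwise strategy-proof rule on $\mathcal S_0^n$ lets each active agent confine the outcome to the segment between her peak and a common target. Option sets give this fact directly, and the characterization of \citet{dpp} follows from it in a few lines, without the structure theory of strategy-proof rules on the single-peaked domain.

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{thm}}\label{A1}

(\textbf{Only-if part}) Let $f$ be onto and pairwise strategy-proof. For every profile $R$ and all agents $j\ne k$,
\begin{equation}\label{W}
f(R^0,R_{-k})\;R_j\;f(R).
\end{equation}
Otherwise $\{j,k\}$ would manipulate at $(R^0,R_{-k})$ by reporting $(R_j,R_k)$, since $j$ would gain and $k$ is indifferent.

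For $i\in N$ and $Q\in\mathcal S$, define the option set
\[
O_i(Q)=\{f(R)\mid R\in\mathcal S_0^n,\ R_i=Q\}.
\]

\begin{claim}\label{C1}
Let $i\ne j$ and $Q,Q'\in\mathcal S$. Then:
\begin{enumerate}
\item[(a)] $\tau(Q)\in O_i(Q)$;
\item[(b)] some alternative is both $Q'$-best in $O_i(Q)$ and $Q$-best in $O_j(Q')$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) As $f$ is onto, $f(R)=\tau(Q)$ for some $R$. Strategy-proofness gives $f(Q,R_{-i})=\tau(Q)$.

(b) Let $a$ be the outcome when $i$ reports $Q$, $j$ reports $Q'$, and everyone else reports $R^0$. It belongs to both sets. Take any $R$ with $R_i=Q$. Change $j$'s report to $Q'$, and then change the reports of the agents outside $\{i,j\}$ to $R^0$, one at a time. No step makes the outcome worse according to $Q'$, by strategy-proofness for the first step and by \eqref{W} for the others. Hence $a\,Q'\,f(R)$, so $a$ is $Q'$-best in $O_i(Q)$. Exchanging $(i,Q)$ with $(j,Q')$ shows that $a$ is also $Q$-best in $O_j(Q')$.
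\end{proof}

An $H$-best point of a set is its maximum. So, for $i\ne j$ and $Q\in\mathcal S$, part (b) with $Q'=H$ says that
\begin{equation}\label{M}
\max O_i(Q)\ \text{ exists and is $Q$-best in }O_j(H).
\end{equation}

\begin{claim}\label{C2}
There is $x\in A$ such that $\max O_i(L)=x=\min O_i(H)$ for every $i\in N$.
\end{claim}

\begin{proof}
Taking $Q=L$ in \eqref{M} gives $\max O_i(L)=\min O_j(H)$ whenever $i\ne j$. Since $n\ge3$, any two agents $i,i'$ can be compared with a common third agent $j$, so $\max O_i(L)=\max O_{i'}(L)$. Call this common value $x$. The first equality then gives $\min O_j(H)=x$ for every $j$.
\end{proof}

\begin{claim}\label{C3}
If $i$ is active at $R$, then $\min\{\tau(R_i),x\}\le f(R)\le\max\{\tau(R_i),x\}$.
\end{claim}

\begin{proof}
Fix $j\ne i$ and put $c=\max\{\tau(R_i),x\}$. By Claim~\ref{C2}, $x\in O_j(H)\subseteq[x,1]$.

We first show that $c\in O_j(H)$. Choose $Q\in\mathcal S$ with peak $c$ that ranks $x$ strictly above every $z>c$; for instance, take the utility $u(z)=z$ for $z\le c$ and $u(z)=-z$ for $z>c$. Let $m=\max O_i(Q)$. By Claim~\ref{C1}(a), $m\ge c$. By \eqref{M}, $m$ is $Q$-best in $O_j(H)$, which contains $x$, so $m\le c$. Thus $c=m\in O_j(H)$.

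By single-peakedness, $c$ is the unique $R_i$-best point of $[x,1]$, and hence of $O_j(H)$. Now \eqref{M} gives $\max O_i(R_i)=c$, so $f(R)\le c$. The lower bound is proved in the same way with the order of $A$ reversed. This exchanges $L$ with $H$ and $\max$ with $\min$, and by Claim~\ref{C2} it yields the same point $x$.
\end{proof}

We can now verify \eqref{target}; the default is $y=f(R^{0N})$. Let $R\ne R^{0N}$. If $\underline\tau(R)\le x\le\overline\tau(R)$, then Claim~\ref{C3}, applied to agents with the lowest and the highest peak, gives $f(R)=x$.

Otherwise, by symmetry, we may assume that $x<a$, where $a=\underline\tau(R)$. Let $i$ be an agent with peak $a$. By Claim~\ref{C1}(a), some profile in which $i$ reports $R_i$ has outcome $a$. Pass from that profile to $R$ by changing the other agents' reports one at a time. By Claim~\ref{C3} for agent $i$, the outcome never exceeds $a$. Suppose that it falls from $a$ to a lower point when agent $k$ switches to $R_k$. If $R_k=R^0$, this step hurts $i$, contrary to \eqref{W}. If $R_k\ne R^0$, then $\tau(R_k)\ge a$, so $k$ gains by undoing the step, contrary to strategy-proofness. The outcome therefore stays at $a$, and $f(R)=\underline\tau(R)$, as \eqref{target} requires.

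\bigskip
\noindent(\textbf{If part}) Let $f$ be a target rule with a default, with target $x$. It is onto, because it selects $a$ when all agents have peak $a$. Pairwise strategy-proofness is a special case of the next statement, which is Lemma~2 of \citet{dpp} and which we prove afresh.

\begin{lemma}\label{L1}
No coalition manipulates $f$ at any profile.
\end{lemma}

\begin{proof}
Suppose that $S$ manipulates at $R$ by moving to $R'=(R'_S,R_{-S})$. Then $f(R')\ne f(R)$, and by symmetry we may assume that $f(R')>f(R)$. A member who strictly gains is active at $R$ and has her peak above $f(R)$. So $f(R)<\overline\tau(R)$, and \eqref{target} gives $f(R)=\max\{\underline\tau(R),x\}$. An agent with peak $\underline\tau(R)\le f(R)$ strictly loses from the move, so she is not in $S$ and her report is unchanged. Hence $R'\ne R^{0N}$ and $\underline\tau(R')\le\underline\tau(R)$. By \eqref{target},
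\[
f(R')\le\max\{\underline\tau(R'),x\}\le\max\{\underline\tau(R),x\}=f(R),
\]
a contradiction.
\end{proof}

Both directions of Theorem~\ref{thm} are now established. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop}}\label{A2}

\begin{proof}
Statement (c) implies (a) by Lemma~\ref{L1} and because every alternative is a peak in $\mathcal D$. Statement (a) implies (b) by the argument for \eqref{W}.

Assume (b), and follow the only-if part above with $\mathcal D$ in place of $\mathcal S$. That part uses only onto-ness, strategy-proofness and \eqref{W}, which is withdrawal monotonicity. Richness gives $L,H\in\mathcal D$. The only other preference that the argument introduces is the one used in Claim~\ref{C3} to show that $c\in O_j(H)$, together with its mirror image. We replace that paragraph as follows.

Suppose that $c\notin O_j(H)$, so that $x<c$. Take any $Q\in\mathcal D$ with peak $c$, and let $m=\max O_i(Q)$. As before, $m\ge c$ and $m$ is $Q$-best in $O_j(H)$. Hence $m>c$, and by single-peakedness $m$ is the smallest element of $O_j(H)\cap(c,1]$. In particular, $m$ is the same for all such $Q$. Since $x<c<m$, richness provides such a $Q$ that ranks $x$ strictly above $m$. As $x\in O_j(H)$, the point $m$ is then not $Q$-best in $O_j(H)$, a contradiction. Richness is preserved when the order of $A$ is reversed, so the same replacement serves for the lower bound, and (c) follows.
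\end{proof}

\end{document}
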